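\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\fro}{\mathsf{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}

\title{\textbf{Optimal Matrix Factorization for Private Training\\ in Nearly Linear Time}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work studies the cost of computing the optimal correlated noise for $n$ steps of differentially private training. The standard solver is a fixed-point iteration that takes cubic time per step. Its global convergence was proved only recently, and its global rate has remained open. We prove that its relative dual gap after $T$ steps is at most $(\log n)/T$ on every invertible workload, and that it converges linearly from every positive initialization. The first bound is sharp up to a constant, and the second up to a logarithm. For SGD with or without momentum and with a slowly varying learning rate, polylogarithmically many steps give high accuracy. We then implement each step in nearly linear time. The result is a mechanism whose mean squared error is within a factor $1+\epsilon$ of the best among \emph{all} factorizations. It is computed in $n\,\mathrm{polylog}(n/\epsilon)$ operations, and its noise is generated online with $\cO(\log(1/\epsilon)\log(n/\epsilon))$ buffers. At an extra factor $1/\epsilon$ in time, the construction covers every polynomially conditioned linear optimizer with a state of constant size.
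\end{abstract}

\section{Introduction}

Private training adds Gaussian noise to each gradient. Correlating this noise across steps can greatly reduce the error that accumulates in the model \citep{kairouz2021,denisov2022}. The best correlation is described by a dense $n\times n$ matrix, which is expensive both to find and to sample from. Much recent work therefore restricts attention to structured families. This work shows that, for mean squared error and a single pass over the data, \textit{the unrestricted optimum can be approximated to any accuracy in nearly linear time and with polylogarithmically many buffers}.

Let an invertible \emph{workload} $A\in\mathbb{R}^{n\times n}$ map the gradients to the iterates, one model coordinate at a time. For SGD it is the lower triangular all-ones matrix, that is, the prefix sums. Suppose that each individual changes one gradient by at most one in norm, and that the noise in each coordinate has covariance $\Sigma$ across time. The noisy gradients are then as private as a Gaussian mechanism with unit noise and squared sensitivity $\max_i(\Sigma^{-1})_{ii}$, even when they are chosen adaptively \citep{denisov2022}. The total squared error in the iterates is $\tr(A\Sigma A^\top)$. This leads to
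\begin{equation}\label{eq.primal}
\OPT:=\min_{\Sigma\succ0}\ \tr(A\Sigma A^\top)\quad\text{subject to}\quad(\Sigma^{-1})_{ii}\le1\ \text{ for all } i.
\end{equation}
Equivalently, one minimizes $\|B\|_\fro^2$ over factorizations $A=BC$ in which the columns of $C$ have norm at most one. This is the matrix mechanism of \citet{li2015}.

\begin{table}[t]
\centering\small
\caption{Comparison of factorization mechanisms. A buffer is one stored number per model coordinate. Regular workloads and the order of a workload are given in Defs.~\ref{def.regular} and~\ref{def.order}. The last two rows assume constant order and condition number $\mathrm{poly}(n)$, and $\tilde\cO$ hides powers of $\log(n/\epsilon)$. The work marked * is stated for the maximum error.}
\label{tab.comparison}
\begin{tabular}{lllll}
\toprule
ref. & workload & error & design cost & buffers\\
\midrule
\citet{dwork2010} & prefix sums & $\cO(\OPT)$ & explicit & $\cO(\log n)$\\
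\citet{henzinger2023} & prefix sums & $(1+\cO(\frac1{\log n}))\OPT$ & explicit & $\cO(n)$\\
\citet{dvijotham2024}* & prefix sums & near best Toeplitz & explicit & $\cO(\log^2n)$\\
\citet{rush2026} & any & tends to $\OPT$ & $\cO(n^3)$ per step & $\cO(n)$\\
\midrule
\textbf{Theorem~\ref{thm.fast}} & constant order & $(1+\epsilon)\OPT$ & $\tilde\cO(n/\epsilon)$ & $\cO(\log\frac1\epsilon\log\frac n\epsilon)$\\
\textbf{Corollary~\ref{cor.main}} & regular & $(1+\epsilon)\OPT$ & $\tilde\cO(n)$ & $\cO(\log\frac1\epsilon\log\frac n\epsilon)$\\
\bottomrule
\end{tabular}
\end{table}

\citet{denisov2022} proposed a fixed-point iteration for \eqref{eq.primal}. They found it fast in experiments, proved local convergence, and left global convergence open. \citet{rush2026} proved that it converges globally. To our knowledge, no global bound on its number of steps was known, and no method was known to solve \eqref{eq.primal} to arbitrary accuracy in subquadratic time, even for prefix sums. A rate that is polynomial in the condition number would not explain the experiments, because the prefix-sum matrix has condition number $\Theta(n)$.

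We answer both the question of the rate and the question of the running time; see Tab.~\ref{tab.comparison}. Our contributions are as follows.

\begin{itemize}
\item \textbf{Global rates.} On every workload, the relative dual gap after $T$ steps is at most $(\log n)/T$. The iteration also contracts a divergence to the optimum by $1-\Omega(1/(\nu\log2\nu))$ per step, where $\nu$ is a parameter of the optimal solution. Examples show that the first bound is sharp up to a constant, and the second up to the logarithm.
\item \textbf{Training workloads.} For SGD and its momentum variants we prove $\nu=\cO(\log^2n)$. The proof deletes a few training steps and estimates the change in $\OPT$ from both sides.
\item \textbf{Nearly linear time and small memory.} One step of the iteration reduces to polylogarithmically many Riccati recursions. The same recursions express the nearly optimal noise as a short sum of independent processes, each with a small state.
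\end{itemize}

\textbf{Notation.} We write $\|\cdot\|$, $\|\cdot\|_\fro$ and $\|\cdot\|_*$ for the spectral (or Euclidean), Frobenius and nuclear norms. The principal submatrix of $A$ on an index set $I$ is $A[I]$, and $D_v:=\diag(v)$. Inequalities between vectors are entrywise. Logarithms are natural and $n\ge2$. Running times count operations in exact real arithmetic.

\subsection{Related works}

\textbf{Solving for the optimal factorization.} Problem \eqref{eq.primal} is a semidefinite program. Specialized solvers include a Newton-type method \citep{yuan2016}, the fixed-point iteration, and dual methods for multiple epochs \citep{choquette2023}. All of them work with dense matrices. The fixed-point iteration with its step doubled appears in quantum state discrimination \citep{jezek2002}. It is also a special case of the Bures projection algorithm of \citet{brahmachari2023}, who prove linear convergence with a constant that depends on the spectrum of the input. Our linear rate covers the doubled step as well.

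\textbf{Multiplicative algorithms.} The iteration belongs to the family of multiplicative algorithms for experimental design \citep{silvey1978}. Relative entropy to the optimum has served as a potential for such methods since \citet{arimoto1972}. Our bound for the \emph{averaged} iterate applies the log-convexity argument of \citet{cohen2019}; see also \citet{zhao2022}. The main new ingredients are the growth inequality in Lemma~\ref{lem.growth} and the bound on $\nu$ in Theorem~\ref{thm.nu}.

\textbf{Structured mechanisms.} Explicit constructions include trees \citep{dwork2010,chan2011}, square roots and their banded versions \citep{henzinger2023,kalinin2024}, and factorizations adapted to learning rate schedules \citep{kalinin2025}. They do not come with an accuracy parameter that drives the error to $\OPT$ at a given $n$. The idea of saving memory through a rational approximation of the square root is due to \citet{dvijotham2024}, who apply it to a Toeplitz factor. We apply such an approximation to the optimal covariance, which is not Toeplitz. \citet{denisov2022} observed empirically that the optimal factors can be compressed.

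\section{Global rates for general workloads}

\subsection{Preliminaries}

Let $M:=A^\top A$, $m_i:=(M^{-1})_{ii}$, $M_{\max}:=\max_iM_{ii}$ and $\kappa:=\|A\|\|A^{-1}\|$. For $v>0$, define
\[
S(v):=(D_v^{1/2}MD_v^{1/2})^{1/2},\qquad X(v):=D_v^{-1/2}S(v)D_v^{-1/2},\qquad\Sigma(v):=X(v)^{-1},
\]
and let $x_i(v):=X(v)_{ii}$. The iteration of \citet{denisov2022} is
\begin{equation}\label{eq.iter}
v^{t+1}=\phi(v^t),\qquad\phi_i(v):=S(v)_{ii}=v_ix_i(v).
\end{equation}
The dual objective is
\[
g(v):=2h(v)-\|v\|_1,\qquad\text{where}\quad h(v):=\|AD_v^{1/2}\|_*=\tr S(v).
\]
Any $\Sigma\succ0$ can be rescaled to be feasible in \eqref{eq.primal}, after which its error is
\[
\cL(\Sigma):=\tr(M\Sigma)\,\max_i(\Sigma^{-1})_{ii}.
\]
The first lemma collects basic facts. The duality statements in it are known \citep{denisov2022}. All proofs are in the appendix.

\begin{lemma}\label{lem.basic}
For every $v>0$, the following hold.
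\begin{enumerate}
\item[(a)] $X(v)D_vX(v)=M$ and $\tr(M\Sigma(v))=h(v)=\|\phi(v)\|_1$.
\item[(b)] $\sqrt{v_i/m_i}\le\phi_i(v)\le\sqrt{v_iM_{ii}}$ and $\Sigma(v)_{ii}\le\sqrt{v_im_i}$.
\item[(c)] $g(v)\le h(v)^2/\|v\|_1\le\OPT$, and $M_{\max}\le\OPT\le\tr M$.
\item[(d)] The map $\phi$ has a fixed point $v^*$ with $1/m_i\le v_i^*\le M_{ii}$. The matrix $X_*:=X(v^*)$ has unit diagonal, $\Sigma_*:=X_*^{-1}$ solves \eqref{eq.primal}, and $\OPT=\|v^*\|_1=h(v^*)=g(v^*)$.
\end{enumerate}
\end{lemma}

Progress will be measured by the unnormalized relative entropy
\[
\cK(v):=\sum_{i=1}^n\Big(v_i^*\log\frac{v_i^*}{v_i}-v_i^*+v_i\Big)\ge0.
\]

\subsection{Flat initialization}

A good starting point has total mass at most $\OPT$, and has no coordinate far below its optimal value. Both properties hold for
\begin{equation}\label{eq.init}
\boxed{\ \textbf{Flat initialization:}\quad v_i^0=M_{\max}/n\quad\text{for all } i.\ }
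\end{equation}
Our fast implementation evaluates $\phi$ only approximately. For $\delta\in[0,1/4]$, we call $(v^t)$ a \emph{$\delta$-run} if it starts from \eqref{eq.init} and satisfies
\[
e^{-\delta}\phi(v^t)\le v^{t+1}\le e^{\delta}\phi(v^t)\qquad\text{for all } t.
\]

\begin{lemma}\label{lem.invariant}
Every $\delta$-run satisfies $\|v^t\|_1\le e^{2\delta}\OPT$ and $e^{-2\delta}n^{-2^{-t}}/m_i\le v_i^t\le e^{2\delta}M_{\max}$.
\end{lemma}

\subsection{A rate that is free of the condition number}

Each exact step decreases $\cK$ by at least the current dual gap.

\begin{lemma}[Descent]\label{lem.descent}
For every $v>0$, $\ \cK(v)-\cK(\phi(v))\ge\OPT-g(v)$.
\end{lemma}

\begin{theorem}\label{thm.sublinear}
Let $T\ge1$.
\begin{enumerate}
\item[i)] (Last iterate.) From any $v^0>0$, iteration \eqref{eq.iter} satisfies $\OPT-g(v^T)\le\cK(v^0)/(T+1)$. Under \eqref{eq.init}, $\cK(v^0)\le\OPT\log n$.
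\item[ii)] (Mechanism.) For a $\delta$-run and $\bar v:=\frac1T\sum_{t=0}^{T-1}v^t$, we have $\cL(\Sigma(\bar v))\le n^{1/T}e^{4\delta}\,\OPT$.
\end{enumerate}
\end{theorem}

Thus $\cO(\epsilon^{-1}\log n)$ steps yield a $(1+\epsilon)$-optimal mechanism, however ill-conditioned the workload is.

\subsection{A linear rate}

The linear rate is governed by
\begin{equation}\label{eq.nu}
\nu:=\max_i\sqrt{v_i^*m_i},\qquad\gamma:=\frac1{2\nu(3+2\log\nu)}.
\end{equation}
Lemma~\ref{lem.basic}(d) gives $1\le\nu\le\max_i\sqrt{M_{ii}m_i}\le\kappa$. By Lemma~\ref{lem.basic}(b), $\nu$ bounds the variance of the noise that the optimal mechanism adds at any one step. This is what makes the dual objective fall off away from $v^*$.

\begin{lemma}[Global growth]\label{lem.growth}
For every $v>0$,
\[
\OPT-g(v)\ge\frac1{2\nu}\sum_{i=1}^n\big(\sqrt{v_i}-\sqrt{v_i^*}\big)^2.
\]
\end{lemma}

In particular, $v^*$ is the unique maximizer of $g$. The sum on the right is comparable to $\cK(v)$ unless some $v_i$ is very small, and the iteration lifts small coordinates within a few steps.

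\begin{theorem}\label{thm.linear}
Let $\gamma$ be as in \eqref{eq.nu}.
\begin{enumerate}
\item[i)] (Any initialization.) From any $v^0>0$, iteration \eqref{eq.iter} satisfies $\cK(v^{t+1})\le(1-\gamma)\cK(v^t)$ for every $t$ with $2^t\ge\max_i\log\frac1{m_iv_i^0}$.
\item[ii)] (Inexact steps.) For a $\delta$-run and $t\ge t_0:=\lceil\log_2(2\log n)\rceil$,
\[
\cK(v^t)\le3\,\OPT\big((1-\gamma)^{t-t_0}\log n+\delta/\gamma\big).
\]
\end{enumerate}
\end{theorem}

\textbf{Extension to the doubled step.} The contraction in i) also holds, for all $t\ge1$, for the update $v_i\leftarrow v_ix_i(v)^2$; see Apdx.~\ref{apdx.linear}.

\textbf{Sharpness.} Neither theorem can be improved by much.

\begin{proposition}\label{prop.lower}
\begin{enumerate}
\item[i)] For every $n\ge3$ and $T\ge\log(n-1)$, there is a workload on which \eqref{eq.iter} with \eqref{eq.init} has $\OPT-g(v^T)\ge\OPT\cdot\log(n-1)/(4T)$.
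\item[ii)] There are $2\times2$ workloads with arbitrarily large $\nu$ on which $\liminf_t\cK(v^t)^{1/t}\ge1-2/\nu$ whenever $v_1^0\ne v_2^0$.
\end{enumerate}
\end{proposition}

\section{Polylogarithmic rates for training workloads}

For prefix sums, the general estimate gives only $\nu\le\sqrt{2n}$. The weights $v_i^*$ have average $\OPT/n=\cO(\log^2n)$, but $\nu$ depends on the largest weight, and we have no formula for $v^*$. This section shows that large weights do not occur when the workload is nearly invariant under shifts in time.

\begin{definition}[Regular workloads]\label{def.regular}
Fix $\lambda\ge0$ and a sequence $(a_k)_{k\ge0}$ with $a_0\ne0$ and limit $a_\infty$. Assume that $\sum_k(k+1)|a_k-a_\infty|<\infty$, and that the Taylor coefficients of $1/\sum_ka_kz^k$ are absolutely summable. Let $T_n$ be the $n\times n$ lower triangular Toeplitz matrix with entries $a_{i-j}$. The workload $A=T_n\diag(\eta)$ is regular if $\eta>0$, $\eta_1=1$, and $|\log(\eta_{k+1}/\eta_k)|\le\lambda/n$ for all $k$.
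\end{definition}

The vector $\eta$ is a learning rate schedule applied to the gradients. It may be constant, or decay linearly, exponentially or along a cosine to a fixed positive fraction of its initial value. For fixed $\alpha,\beta\in[0,1)$, admissible generating functions $\sum_ka_kz^k$ include
\[
\frac1{1-z},\qquad\frac1{(1-z)(1-\beta z)},\qquad\frac{1+\beta-\beta z}{(1-z)(1-\beta z)},\qquad\frac1{(1-\alpha z)(1-\beta z)}.
\]
These are SGD, heavy-ball momentum, Nesterov momentum, and momentum with weight decay.

\begin{theorem}\label{thm.nu}
Every regular workload has $\kappa=\cO(n)$, $\max_iv_i^*=\cO(\log^4n)$ and $\nu=\cO(\log^2n)$. The constants depend only on $(a_k)$ and $\lambda$.
\end{theorem}

With Theorem~\ref{thm.linear}, this shows that the unmodified iteration \eqref{eq.iter}, started from \eqref{eq.init}, reaches $\cK(v^t)\le\epsilon\,\OPT$ within
\[
\cO\Big(\log^2n\cdot\log\log n\cdot\log\frac{\log n}\epsilon\Big)\ \text{ steps}.
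\]

\textbf{Why large weights cannot occur.} A large weight at step $i$ forces the nearby columns of the optimal factor $C$ to be almost equal. The errors just after step $i$ must then be large, so deleting these steps lowers $\OPT$ by a large amount. By shift invariance, deleting the same number of steps elsewhere gives almost the same shorter workload. At a typical location, however, the dual solution certifies that deletion lowers $\OPT$ only a little.

\section{Optimal noise in nearly linear time}

A small number of steps does not suffice if each step needs a dense matrix square root. We now use the fact that an optimizer has a small state.

\begin{definition}[Order of a workload]\label{def.order}
An invertible workload $A$ has order $s$ if it is given by $F_k\in\mathbb{R}^{s\times s}$ and $f_k,o_k\in\mathbb{R}^s$ such that, for all $z\in\mathbb{R}^n$,
\begin{equation}\label{eq.state}
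\xi_0=0,\qquad\xi_k=F_k\xi_{k-1}+f_kz_k,\qquad(Az)_k=o_k^\top\xi_k.
\end{equation}
\end{definition}

SGD with arbitrary schedules for learning rate, momentum and weight decay has order two. This remains true if the errors at different steps receive arbitrary positive weights.

Two classical tools are needed. The first is a quadrature rule for the inverse square root \citep{hale2008,trefethen2014}. The second is the Riccati recursion \citep{kalman1960}.

\begin{lemma}\label{lem.quad}
For $\delta\in(0,1/4]$ and $0<y_-\le y_+$, there are explicit $w_j,\tau_j>0$, $j=1,\dots,R$, with $R=\cO\big(\log\frac1\delta\log\frac{y_+}{y_-\delta}\big)$, such that
\[
r(y):=\sum_{j=1}^R\frac{w_j}{y^2+\tau_j^2}\qquad\text{satisfies}\qquad e^{-\delta}\le y\,r(y)\le e^\delta\quad\text{on }[y_-,y_+].
\]
\end{lemma}

\begin{lemma}\label{lem.riccati}
Let $A$ have order $s$, let $d\in\mathbb{R}^n_{\ge0}$, and let $\Gamma:=(M+D_d)^{-1}$. In $\cO(ns^3)$ operations one can compute the diagonal of $\Gamma$, together with a recursion that samples $z\sim\mathcal N(0,\Gamma)$ one coordinate at a time. The recursion has a state of size $s$ and uses $\cO(s^2)$ operations per step.
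\end{lemma}

Given $v$, let $\Gamma_j:=(M+\tau_j^2D_v^{-1})^{-1}$. We replace $\phi(v)$ and $\Sigma(v)$ by
\begin{equation}\label{eq.fast}
\boxed{\ \tilde\phi_i(v):=\sum_{j=1}^Rw_j\Big(1-\frac{\tau_j^2(\Gamma_j)_{ii}}{v_i}\Big),\qquad
\hat\Sigma(v):=\Big(e^{2\delta}\max_i\frac{\tilde\phi_i(v)}{v_i}\Big)\sum_{j=1}^Rw_j\Gamma_j.\ }
\end{equation}
The algorithm iterates $\tilde\phi$ from \eqref{eq.init} and returns $\hat\Sigma$ at the averaged or the last iterate. To generate the noise, it runs the $R$ recursions of Lemma~\ref{lem.riccati} independently and adds their scaled outputs. No $n\times n$ matrix is ever formed.

\begin{theorem}\label{thm.fast}
Let $A$ have order $s$ and let $\epsilon\in(0,1/2]$. The algorithm returns a covariance $\hat\Sigma$ that is feasible for \eqref{eq.primal}, with either of the following guarantees.
\begin{enumerate}
\item[i)] (Averaged iterate.) $\tr(A\hat\Sigma A^\top)\le(1+\epsilon)\OPT$ after $\cO\big(ns^3\,\epsilon^{-1}\log n\,\log\frac1\epsilon\,\log\frac{n\kappa}\epsilon\big)$ operations.
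\item[ii)] (Last iterate.) $(1-\epsilon)\Sigma_*\preceq\hat\Sigma\preceq(1+\epsilon)\Sigma_*$ after $\cO\big(ns^3\,\bar\nu\log(2\bar\nu)\log^3\frac{n\kappa}\epsilon\big)$ operations, given any bound $\bar\nu\ge\nu$.
\end{enumerate}
In both cases, noise with law exactly $\mathcal N(0,\hat\Sigma)$ is generated online with $sR$ buffers and $\cO(s^2R)$ operations per step and model coordinate, where $R=\cO(\log\frac1\epsilon\log\frac{n\kappa}\epsilon)$. The sampler also reads $\cO(nsR)$ precomputed scalars, which are shared by all model coordinates.
\end{theorem}

Because $\hat\Sigma$ is exactly feasible, the approximation has no effect on privacy. A regular workload with a rational generating function has constant order, since then $a_k=o^\top F^kf$ for fixed $F,f,o$. Theorems~\ref{thm.nu} and~\ref{thm.fast} therefore give our main result.

\begin{corollary}\label{cor.main}
Let $A$ be a regular workload with a rational generating function. A mechanism with error at most $(1+\epsilon)\OPT$ can be computed in
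\[
\cO\big(n\log^2n\cdot\log\log n\cdot\log^3(n/\epsilon)\big)
\]
operations, and run with $\cO(\log(1/\epsilon)\log(n/\epsilon))$ buffers.
\end{corollary}

\section{Concluding remarks and discussions}

We have given global rates for the fixed-point iteration behind optimal matrix mechanisms, and have shown that it needs only polylogarithmically many steps on regular training workloads. Since each step takes nearly linear time, the unrestricted optimum is available at a cost within logarithmic factors of writing down the learning rate schedule.

\textbf{The form of the optimal noise.} The covariance $\Gamma_j$ belongs to the Gaussian density proportional to $\exp(-\frac12\|Az\|^2-\frac12\tau_j^2\sum_iz_i^2/v_i)$. This is noise under a feedback rule that cancels its own effect on the model, on a time scale set by $\tau_j$. The optimal noise is a superposition of such processes over all time scales.

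\textbf{Future directions.} For a general workload of constant order, our bound that is free of $\nu$ has a factor $1/\epsilon$. Removing it may require a different iteration. Multiple participations, the maximum error objective, and finite-precision arithmetic are not treated here.

\appendix

\section{Proofs for general workloads}

When $v$ is fixed, we abbreviate $D=D_v$, $S=S(v)$, $X=X(v)$ and $x_i=x_i(v)$. We also write $D_*=D_{v^*}$.

\subsection{Proof of Lemma~\ref{lem.basic}}

\begin{proof}
(a) We have $XDX=D^{-1/2}S^2D^{-1/2}=M$. Hence $\tr(MX^{-1})=\tr(XD)=\tr S$.

(b) Cauchy--Schwarz gives
\[
S_{ii}(S^{-1})_{ii}\ge1,\qquad S_{ii}\le\sqrt{(S^2)_{ii}}=\sqrt{v_iM_{ii}},\qquad(S^{-1})_{ii}\le\sqrt{(S^{-2})_{ii}}=\sqrt{m_i/v_i}.
\]
The claims follow, since $\Sigma(v)_{ii}=v_i(S^{-1})_{ii}$.

(c) The first inequality is the AM--GM inequality. If $A=BC$ and the columns of $C$ have norm at most one, then for every $v\ge0$,
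\[
h(v)\le\|B\|_\fro\|CD^{1/2}\|_\fro\le\|B\|_\fro\|v\|_1^{1/2}.
\]
A feasible $\Sigma$ gives such a factorization, with $B=A\Sigma^{1/2}$ and $C=\Sigma^{-1/2}$. Thus $h(v)^2\le\OPT\|v\|_1$. Taking $v=e_i$ gives $M_{ii}\le\OPT$, and taking $\Sigma$ to be the identity gives $\OPT\le\tr M$.

(d) The box $\prod_i[1/m_i,M_{ii}]$ is nonempty, and by (b) the continuous map $\phi$ sends it into itself. Brouwer's theorem gives a fixed point $v^*$. There $x_i(v^*)=1$, so $\Sigma_*$ is feasible. By (a), its error is $h(v^*)=\|v^*\|_1=g(v^*)$, which is at most $\OPT$ by (c).
\end{proof}

\subsection{Proof of Lemma~\ref{lem.invariant}}

\begin{proof}
The bounds hold at $t=0$, because $M_{\max}\le\OPT$ and $M_{\max}m_i\ge1$. Lemma~\ref{lem.basic} gives
\[
\|v^{t+1}\|_1\le e^\delta\sqrt{\OPT\,\|v^t\|_1},\qquad e^{-\delta}\sqrt{v_i^t/m_i}\le v_i^{t+1}\le e^\delta\sqrt{v_i^tM_{\max}}.
\]
Induction on $t$ completes the proof.
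\end{proof}

\subsection{Proof of Lemma~\ref{lem.descent}}

\begin{proof}
By Cauchy--Schwarz,
\[
1=(e_i^\top X_*e_i)^2\le(e_i^\top Xe_i)\,(e_i^\top X_*X^{-1}X_*e_i).
\]
Multiply by $v_i^*/x_i$, sum over $i$, and use $X_*D_*X_*=M$. This yields
\[
\sum_i\frac{v_i^*}{x_i}\le\tr(D_*X_*X^{-1}X_*)=\tr(MX^{-1})=h(v).
\]
Since $\log x\ge1-1/x$, we obtain
\begin{equation}\label{eq.logx}
\sum_iv_i^*\log x_i\ge\OPT-h(v).
\end{equation}
Finally, $\cK(v)-\cK(\phi(v))=\sum_iv_i^*\log x_i+\|v\|_1-h(v)$. By \eqref{eq.logx}, this is at least $\OPT-g(v)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.sublinear}}

\begin{proof}
i) The dual objective is monotone along the iteration \citep{rush2026}. We include a short argument. The matrices $AD^{1/2}$ and $S$ differ by an orthogonal factor on the left, so
\[
h(\phi(v))=\|S\diag(\sqrt{x_i})\|_*\ge\tr\big(S\diag(\sqrt{x_i})\big)=\sum_iv_ix_i^{3/2}.
\]
Therefore
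\[
g(\phi(v))-g(v)\ge\sum_iv_i\big(2x_i^{3/2}-3x_i+1\big)=\sum_iv_i(\sqrt{x_i}-1)^2(2\sqrt{x_i}+1)\ge0.
\]
Summing Lemma~\ref{lem.descent} over $t=0,\dots,T$ now gives $(T+1)(\OPT-g(v^T))\le\cK(v^0)$. Under \eqref{eq.init}, we have $v_i^*/v_i^0\le n$ and $\|v^0\|_1\le\OPT$. Hence $\cK(v^0)\le\OPT\log n$.

ii) We follow the argument of \citet{cohen2019}. Put $u_i:=Ae_i$. Since $X=A^\top(ADA^\top)^{-1/2}A$,
\[
x_i(v)=\frac2\pi\int_0^\infty u_i^\top(AD_vA^\top+\tau^2\,\mathrm{Id})^{-1}u_i\,d\tau.
\]
For $Y\succ0$, the function $1/(u^\top Y^{-1}u)=\min_{y^\top u=1}y^\top Yy$ is positive and concave in $Y$. Each integrand is thus log-convex in $v$. By H\"older's inequality, so is $x_i$. Using Lemma~\ref{lem.invariant},
\[
\log x_i(\bar v)\le\frac1T\sum_{t=0}^{T-1}\log x_i(v^t)\le\frac1T\log\frac{v_i^T}{v_i^0}+\delta\le\frac{\log n}T+3\delta.
\]
Moreover, $h(\bar v)\le\sqrt{\OPT\,\|\bar v\|_1}\le e^\delta\OPT$. The claim follows from $\cL(\Sigma(\bar v))=h(\bar v)\max_ix_i(\bar v)$.
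\end{proof}

\subsection{Proof of Lemma~\ref{lem.growth}}

\begin{proof}
The matrices $A$ and $D_*^{1/2}X_*$ have the same Gram matrix $M$. Hence there is an orthogonal $U$ such that
\[
h(v)=\|D_*^{1/2}X_*D^{1/2}\|_*=\tr(D_*^{1/2}X_*D^{1/2}U).
\]
Let $Z:=D_*^{1/2}-D^{1/2}U$. Because $X_*$ has unit diagonal,
\begin{equation}\label{eq.gap}
\|X_*^{1/2}ZU^\top\|_\fro^2=\|X_*^{1/2}Z\|_\fro^2=\|v^*\|_1+\|v\|_1-2h(v)=\OPT-g(v).
\end{equation}
For every vector $y$, Cauchy--Schwarz and Lemma~\ref{lem.basic}(b) give
\[
y_i^2\le(\Sigma_*)_{ii}\,y^\top X_*y\le\nu\,y^\top X_*y.
\]
Applying this to the $i$th column of a matrix $Y$ and summing, we get $\sum_iY_{ii}^2\le\nu\|X_*^{1/2}Y\|_\fro^2$. Since $U_{ii}\le1$,
\[
Z_{ii}=\sqrt{v_i^*}-\sqrt{v_i}\,U_{ii}\ge\sqrt{v_i^*}-\sqrt{v_i},\qquad
-(ZU^\top)_{ii}=\sqrt{v_i}-\sqrt{v_i^*}\,U_{ii}\ge\sqrt{v_i}-\sqrt{v_i^*}.
\]
One of the two right-hand sides is nonnegative, so $(\sqrt{v_i}-\sqrt{v_i^*})^2\le Z_{ii}^2+(ZU^\top)_{ii}^2$. Sum over $i$ and apply \eqref{eq.gap}.
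\end{proof}

\subsection{Proof of Theorem~\ref{thm.linear}}\label{apdx.linear}

\begin{proof}
Suppose that $m_iv_i\ge1/e$ for all $i$. Then $v_i^*/v_i\le e\nu^2$. Lemmas~\ref{lem.scalar} and~\ref{lem.growth} give
\begin{equation}\label{eq.pl}
\cK(v)\le(3+2\log\nu)\sum_i\big(\sqrt{v_i}-\sqrt{v_i^*}\big)^2\le\frac{\OPT-g(v)}\gamma.
\end{equation}
By Lemma~\ref{lem.descent}, such a $v$ satisfies $\cK(\phi(v))\le(1-\gamma)\cK(v)$.

i) Lemma~\ref{lem.basic}(b) gives $\log(m_iv_i^t)\ge2^{-t}\log(m_iv_i^0)$. This is at least $-1$ for the stated $t$.

ii) Lemma~\ref{lem.invariant} gives $m_iv_i^t\ge1/e$ for $t\ge t_0$. It also gives $\|\phi(v^t)\|_1\le e^\delta\OPT$ for all $t$. Hence
\[
\cK(v^{t+1})\le\cK(\phi(v^t))+\delta\,\OPT+(e^\delta-1)\|\phi(v^t)\|_1\le\cK(\phi(v^t))+3\delta\,\OPT.
\]
An exact step never increases $\cK$, and $t_0\le2\log n$. Thus $\cK(v^{t_0})\le(\log n+3\delta t_0)\OPT\le3\,\OPT\log n$. For $t\ge t_0$, unroll $\cK(v^{t+1})\le(1-\gamma)\cK(v^t)+3\delta\,\OPT$.
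\end{proof}

\textbf{The doubled step.} Let $v_i^+:=v_ix_i^2=\phi_i(v)^2/v_i$. Lemma~\ref{lem.basic}(b) gives $m_iv_i^+\ge1$, so \eqref{eq.pl} holds from the first iterate on. Next, $h(v^+)\ge\tr(S\diag(x_i))=\|v^+\|_1$, which by Lemma~\ref{lem.basic}(c) implies $\|v^+\|_1\le\OPT$. By \eqref{eq.logx},
\[
\cK(v)-\cK(v^+)=2\sum_iv_i^*\log x_i+\|v\|_1-\|v^+\|_1\ge\OPT-g(v).
\]
The contraction follows as before.

\subsection{Proof of Proposition~\ref{prop.lower}}

\begin{proof}
i) Let $q:=(n-1)^{1/T}$ and $u:=(\sqrt q,1,\dots,1)^\top$. First take the singular matrix $M=uu^\top$. Then $\phi_i(v)=v_iu_i^2/h(v)$, where $h(v)^2=\sum_jv_ju_j^2$. From a flat start, $v^T$ is therefore proportional to $(n-1,1,\dots,1)$. Hence $g(v^T)\le h(v^T)^2/\|v^T\|_1=(q+1)/2$, while $M_{11}=q$. Since $0<\log q\le1$,
\[
1-\frac{g(v^T)}{M_{11}}\ge\frac{1-1/q}2>\frac{\log(n-1)}{4T}.
\]
The maps $\phi$ and $g$ are continuous in $(M,v)$, so the strict inequality persists for $M=uu^\top+\zeta\,\mathrm{Id}$ with small $\zeta>0$. Take $A=M^{1/2}$ and use $\OPT\ge M_{11}$.

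ii) For $b\in(0,1)$, let $M$ have unit diagonal and determinant $b^2$. For a $2\times2$ matrix $Y\succ0$, we have $Y^{1/2}=(Y+\sqrt{\det Y}\,\mathrm{Id})/(\tr Y+2\sqrt{\det Y})^{1/2}$. Thus
\[
\phi_i(v)=\frac{v_i+b\sqrt{v_1v_2}}{(v_1+v_2+2b\sqrt{v_1v_2})^{1/2}}.
\]
It follows that $v_1^*=v_2^*=(1+b)/2$ and $1/(\sqrt2\,b)\le\nu\le1/b$. Put $y_t:=\frac12\log(v_1^t/v_2^t)$. Then
\[
e^{2y_{t+1}}=\frac{e^{y_t}+b}{e^{-y_t}+b}.
\]
So $y_t\ne0$ for all $t$. Theorem~\ref{thm.linear} gives $y_t\to0$, and hence $y_{t+1}/y_t\to1/(1+b)$. Near $v^*$, $\cK(v^t)$ is at least a constant times $y_t^2$. Therefore $\liminf_t\cK(v^t)^{1/t}\ge(1+b)^{-2}\ge1-2/\nu$.
\end{proof}

\section{Proofs for training workloads}

\subsection{Proof of Theorem~\ref{thm.nu}}

\begin{proof}
Let $r_k:=a_k-a_\infty$ and $\rho:=\sum_k(k+1)|r_k|$. Note that $e^{-\lambda}\le\eta_k\le e^\lambda$. Definition~\ref{def.regular} gives $\|A\|=\cO(n)$ and $\|A^{-1}\|=\cO(1)$. Hence $\kappa=\cO(n)$ and $m_i=\cO(1)$, and it remains to bound $\max_iv_i^*$. If $a_\infty=0$, then $v_i^*\le M_{ii}=\cO(1)$. Assume from now on that $a_\infty\ne0$.

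\textbf{Step 0. Setup.} Define the constants
\[
\sigma:=e^\lambda(1+\lambda)(|a_\infty|+2\rho),\qquad\omega:=2e^\lambda\rho.
\]
Since $a_\infty\ne0$, we can fix an integer $\ell$, independent of $n$, such that
\begin{equation}\label{eq.ell}
\frac{e^{-2\lambda}}{2\sigma}\sum_{k=1}^\ell\frac{a_{k-1}^2}{\sqrt k}\ge4\omega+1.
\end{equation}
For $p\le n$, let $A_p$ be the leading $p\times p$ block of $A$. Let $h_p$, $\OPT_p$ and $v^{(p)}$ be its function $h$, its optimal value and its fixed point. We first show that
\begin{equation}\label{eq.tree}
\OPT_p=\cO(p\log^2n).
\end{equation}
The binary tree factorization of the prefix sums has $0/1$ factors. There are at most $1+\log_2n$ ones in each row of the left factor and in each column of the right factor. The Toeplitz matrix with entries $r_{i-j}$ has Frobenius norm at most $\rho\sqrt p$. By the triangle inequality,
\[
h_p(v)\le e^\lambda\big(|a_\infty|(1+\log_2n)+\rho\big)\sqrt{p\,\|v\|_1}.
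\]
Taking $v=v^{(p)}$ proves \eqref{eq.tree}.

Let $V:=\max_{p\le n}\max_iv_i^{(p)}$, and fix a pair $(p,i)$ that attains it. If $i+\ell>p$, then $V\le\|A_pe_i\|^2=\cO(1)$ and we are done. So assume $i+\ell\le p$. In the rest of the proof, $v=v^{(p)}$, and $S$ and $X$ are the corresponding matrices for $A_p$. Write
\[
N:=A_pD_v^{1/2}=US,\qquad B:=A_pX^{-1/2},\qquad C:=X^{1/2},
\]
where $U$ is orthogonal. The columns $c_k$ of $C$ are unit vectors. Let $E_k$ be the squared norm of the $k$th row of $B$. Since $BB^\top=NS^{-1}N^\top=USU^\top$, we have
\begin{equation}\label{eq.margins}
E_k=(NU^\top)_{kk},\qquad v_k=(U^\top N)_{kk},\qquad\sum_kE_k=\sum_kv_k=\OPT_p.
\end{equation}

\textbf{Step 1. Deleting any interval gives nearly the same workload.} Let $I\subset\{1,\dots,p\}$ be an interval of length $\ell$, with complement $I^c$. The matrix $H:=T_p[I^c]-T_{p-\ell}$ vanishes outside the block formed by the rows after $I$ and the columns before $I$. Its $k$th subdiagonal has at most $k$ nonzero entries, each equal to $r_{k+\ell}-r_k$. Hence $\|H\|_*\le2\rho$. Moreover,
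\[
A_p[I^c]=A_{p-\ell}\,\Theta+H\diag(\eta_{I^c}),
\]
where $\Theta$ is diagonal with entries in $[e^{-\ell\lambda/n},e^{\ell\lambda/n}]$.

Let $u\in\mathbb{R}^{p-\ell}$ be either $v^{(p-\ell)}$ or the restriction of $v$ to $I^c$. In both cases $\max_ku_k\le V$. Also, $h_{p-\ell}(u)\le\sqrt{\OPT_{p-\ell}\|u\|_1}=\cO(n\log^2n)$ by \eqref{eq.tree}. Consequently,
\begin{equation}\label{eq.splice}
\Big|\,\|A_p[I^c]D_u^{1/2}\|_*-h_{p-\ell}(u)\Big|\le\omega\sqrt V+(e^{\ell\lambda/n}-1)\,h_{p-\ell}(u)\le\omega\sqrt V+\cO(\log^2n).
\end{equation}

\textbf{Step 2. Deleting a typical interval saves little.} There are at least $p/(2\ell)$ disjoint intervals of length $\ell$. By \eqref{eq.margins} and \eqref{eq.tree}, one of them, $I$, satisfies
\[
\sum_{k\in I}(E_k+v_k)\le4\ell\,\OPT_p/p=\cO(\log^2n).
\]
Submatrices of $U$ have spectral norm at most one. By \eqref{eq.margins}, the entrywise product of $U$ and $N$ has row sums $E_k$ and column sums $v_k$. Inclusion--exclusion gives
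\[
\|N[I^c]\|_*\ge\langle U[I^c],N[I^c]\rangle=\OPT_p-\sum_{k\in I}(E_k+v_k)+\langle U[I],N[I]\rangle.
\]
The factorization $N=(US^{1/2})S^{1/2}$ shows that $|\langle U[I],N[I]\rangle|\le\|N[I]\|_*\le\frac12\sum_{k\in I}(E_k+v_k)$. Thus $\|N[I^c]\|_*\ge\OPT_p-\cO(\log^2n)$.

Let $u$ be the restriction of $v$ to $I^c$, so that $N[I^c]=A_p[I^c]D_u^{1/2}$ and $\|u\|_1\le\OPT_p$. Lemma~\ref{lem.basic}(c) and \eqref{eq.splice} yield
\begin{equation}\label{eq.del-lower}
\OPT_{p-\ell}\ge2h_{p-\ell}(u)-\|u\|_1\ge\OPT_p-2\omega\sqrt V-\cO(\log^2n).
\end{equation}

\textbf{Step 3. Deleting an interval saves its errors.} Now take $I=\{i,\dots,i+\ell-1\}$ and $u=v^{(p-\ell)}$. Removing the rows of $B$ and the columns of $C$ indexed by $I$ gives a factorization of $A_p[I^c]$. Since $2\|YZ\|_*\le\|Y\|_\fro^2+\|Z\|_\fro^2$,
\[
2\|A_p[I^c]D_u^{1/2}\|_*\le\OPT_p-\sum_{k\in I}E_k+\|u\|_1.
\]
Together with \eqref{eq.splice}, this gives
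\[
\OPT_{p-\ell}=2h_{p-\ell}(u)-\|u\|_1\le\OPT_p-\sum_{k\in I}E_k+2\omega\sqrt V+\cO(\log^2n).
\]
Comparing with \eqref{eq.del-lower}, we obtain
\begin{equation}\label{eq.errors}
\sum_{k=1}^\ell E_{i+k-1}\le4\omega\sqrt V+\cO(\log^2n).
\end{equation}

\textbf{Step 4. A large weight forces large errors.} For $1\le k\le\ell$,
\begin{align*}
\|A_p(e_i-e_{i+k})\|&\le\eta_i\|T_p(e_i-e_{i+k})\|+|\eta_i-\eta_{i+k}|\,\|T_pe_{i+k}\|\\
&\le e^\lambda\big(|a_\infty|\sqrt k+2\rho\big)+e^\lambda\frac{\lambda k}n\big(|a_\infty|+\rho\big)\sqrt n\ \le\ \sigma\sqrt k.
\end{align*}
On the other hand, $A_p^\top A_p=XD_vX$, so
\[
\|A_p(e_i-e_{i+k})\|^2=\sum_jv_j(X_{ji}-X_{j,i+k})^2\ge V(1-X_{i,i+k})^2.
\]
It follows that $\|c_i-c_{i+k}\|^2=2(1-X_{i,i+k})\le2\sigma\sqrt{k/V}$. Because $BC=A_p$ is lower triangular, row $i+k-1$ of $B$ has inner product $a_{k-1}\eta_i$ with $c_i-c_{i+k}$. By Cauchy--Schwarz,
\[
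E_{i+k-1}\ge\frac{e^{-2\lambda}a_{k-1}^2}{2\sigma\sqrt k}\,\sqrt V.
\]
By \eqref{eq.ell}, the left side of \eqref{eq.errors} is at least $(4\omega+1)\sqrt V$. Hence $\sqrt V=\cO(\log^2n)$. Since $v^*=v^{(n)}$, the proof is complete.
\end{proof}

\section{Proofs for the fast implementation}

\subsection{Proof of Lemma~\ref{lem.quad}}

\begin{proof}
Let $q:=\pi^2/\log(32/\delta)$. For $j\in\mathbb{Z}$, let $\tau_j:=e^{jq}$ and $w_j:=2q\tau_j/\pi$. Then
\[
\frac{y\,w_j}{y^2+\tau_j^2}=\frac q\pi\sech(jq-\log y).
\]
The Fourier transform of $\sech$ at frequency $\theta$ is $\pi\sech(\pi\theta/2)$. By Poisson summation, the sum over all $j\in\mathbb{Z}$ differs from $1$ by at most
\[
2\sum_{k\ge1}\sech(\pi^2k/q)\le4\sum_{k\ge1}(\delta/32)^k\le\delta/4.
\]
Let $b:=\log(8/\delta)$, and keep only those $j$ with $\log y_--b-q\le jq\le\log y_++b+q$. For $y\in[y_-,y_+]$, the discarded terms sum to at most $\frac2\pi\int_b^\infty2e^{-u}\,du\le\delta/4$. Thus $|y\,r(y)-1|\le\delta/2$, which implies the claimed bounds. At most $(\log(y_+/y_-)+2b)/q+3$ terms are kept.
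\end{proof}

\subsection{Proof of Lemma~\ref{lem.riccati}}

\begin{proof}
Set $P_n:=0$. For $k=n,\dots,1$, compute
\begin{align*}
Q_k&:=P_k+o_ko_k^\top,& G_k&:=d_k+f_k^\top Q_kf_k,\\
l_k&:=F_k^\top Q_kf_k/G_k,& P_{k-1}&:=F_k^\top Q_kF_k-G_kl_kl_k^\top.
\end{align*}
By induction $P_k\succeq0$, since each $P_{k-1}$ is a Schur complement of a positive semidefinite matrix. Hence $G_k\ge(o_k^\top f_k)^2=A_{kk}^2>0$. Along \eqref{eq.state}, completing the square gives
\[
(o_k^\top\xi_k)^2+d_kz_k^2+\xi_k^\top P_k\xi_k=\xi_{k-1}^\top P_{k-1}\xi_{k-1}+G_k(z_k+l_k^\top\xi_{k-1})^2.
\]
Summing over $k$, we get
\[
z^\top(M+D_d)z=\sum_{k=1}^nG_k(z_k+l_k^\top\xi_{k-1})^2.
\]
The state $\xi_{k-1}$ is a linear function of $z_1,\dots,z_{k-1}$. Therefore, if $\zeta_1,\dots,\zeta_n$ are independent standard Gaussians, the recursion
\[
z_k=-l_k^\top\xi_{k-1}+\zeta_k/\sqrt{G_k},\qquad\xi_k=F_k\xi_{k-1}+f_kz_k
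\]
produces $z\sim\mathcal N(0,\Gamma)$. The covariance $W_k$ of $\xi_k$ satisfies $W_0=0$ and
\[
W_k=(F_k-f_kl_k^\top)W_{k-1}(F_k-f_kl_k^\top)^\top+f_kf_k^\top/G_k.
\]
Finally, $\Gamma_{kk}=l_k^\top W_{k-1}l_k+1/G_k$. Each of the two passes takes $\cO(ns^3)$ operations.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.fast}}

\begin{proof}
\textbf{Step 1. Preprocessing.} Lemma~\ref{lem.riccati} with $d=0$ computes all $m_i$. Running its backward recursion without the term $G_kl_kl_k^\top$ computes all $M_{kk}$, as $f_k^\top Q_kf_k$. This provides the initialization \eqref{eq.init} and the numbers
\[
y_-:=\frac1{\sqrt{2n}\,\tr M^{-1}},\qquad y_+:=\sqrt2\,\tr M.
\]
By Lemma~\ref{lem.invariant}, every iterate of a $\delta$-run, and every average of its iterates, has entries between $1/(2n\tr M^{-1})$ and $2\tr M$. For such a $v$, the spectrum of $S(v)$ lies in $[y_-,y_+]$. Moreover, $\log(y_+/y_-)=\cO(\log(n\kappa))$. Where $\kappa$ is needed to set a parameter below, the computed bound $(\tr M\tr M^{-1})^{1/2}\in[\kappa,n\kappa]$ can be used in its place.

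\textbf{Step 2. One evaluation.} Take $r$ from Lemma~\ref{lem.quad}. Since $\Gamma_j=D^{1/2}(S^2+\tau_j^2\,\mathrm{Id})^{-1}D^{1/2}$,
\[
\tilde\phi_i(v)=\big(S^2r(S)\big)_{ii},\qquad\tilde\Sigma:=\sum_jw_j\Gamma_j=D^{1/2}r(S)D^{1/2}.
\]
Consequently,
\begin{equation}\label{eq.approx}
e^{-\delta}\phi(v)\le\tilde\phi(v)\le e^\delta\phi(v),\qquad e^{-\delta}\Sigma(v)\preceq\tilde\Sigma\preceq e^\delta\Sigma(v).
\end{equation}
By induction on $t$, iterating $\tilde\phi$ from \eqref{eq.init} is a $\delta$-run. By Lemma~\ref{lem.riccati}, one step costs $\cO(ns^3\log\frac1\delta\log\frac{n\kappa}\delta)$ operations.

From \eqref{eq.approx}, $(\tilde\Sigma^{-1})_{ii}\le e^\delta x_i(v)\le e^{2\delta}\tilde\phi_i(v)/v_i$. Thus $\hat\Sigma(v)$ is feasible. With $x_{\max}:=\max_ix_i(v)$, \eqref{eq.approx} also gives
\begin{equation}\label{eq.output}
x_{\max}\Sigma(v)\preceq\hat\Sigma(v)\preceq e^{4\delta}x_{\max}\Sigma(v).
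\end{equation}

\textbf{Step 3. Guarantee i).} Take $T=\lceil4\epsilon^{-1}\log n\rceil$ and $\delta=\epsilon/32$. Theorem~\ref{thm.sublinear} ii) and \eqref{eq.output} give
\[
\tr(M\hat\Sigma(\bar v))\le n^{1/T}e^{8\delta}\,\OPT\le e^{\epsilon/2}\,\OPT\le(1+\epsilon)\OPT.
\]

\textbf{Step 4. Guarantee ii).} Let $\epsilon':=\epsilon/8$. Since $\nu\le\kappa$, we have $\gamma\ge1/(6\kappa^2)$. Run the iteration with $\delta=\epsilon'^2/(36n\kappa^4)$. By Theorem~\ref{thm.linear} ii), after $\cO(\bar\nu\log(2\bar\nu)\log\frac{n\kappa}\epsilon)$ steps the iterate $v$ satisfies
\[
\cK(v)\le\frac{\epsilon'^2\,\OPT}{n\kappa^2}\le\frac{\epsilon'^2}{\|A^{-1}\|^2}\le\epsilon'^2\min_iv_i^*.
\]
Here we used $\OPT\le n\|A\|^2$ and $v_i^*\ge1/m_i$. Lemma~\ref{lem.scalar} now gives $(1-\epsilon')^2v^*\le v\le(1+\epsilon')^2v^*$. The representation
\[
\Sigma(v)=\frac2\pi\int_0^\infty(M+\tau^2D_v^{-1})^{-1}\,d\tau
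\]
shows that $\Sigma(v)$ is monotone in $v$, and by definition $\Sigma(cv)=\sqrt c\,\Sigma(v)$. Hence
\[
(1-\epsilon')\Sigma_*\preceq\Sigma(v)\preceq(1+\epsilon')\Sigma_*,\qquad\frac1{1+\epsilon'}\le x_{\max}\le\frac1{1-\epsilon'}.
\]
Form the output $\hat\Sigma(v)$ with a new, coarser quadrature, with $\delta=\epsilon/32$. By \eqref{eq.output},
\[
(1-\epsilon)\Sigma_*\preceq\frac{1-\epsilon'}{1+\epsilon'}\,\Sigma_*\preceq\hat\Sigma(v)\preceq e^{\epsilon'}\frac{1+\epsilon'}{1-\epsilon'}\,\Sigma_*\preceq(1+\epsilon)\Sigma_*.
\]

\textbf{Step 5. Sampling.} In both cases $\hat\Sigma=c\sum_{j=1}^Rw_j\Gamma_j$ for a scalar $c>0$, with $R=\cO(\log\frac1\epsilon\log\frac{n\kappa}\epsilon)$. Generate independent $z^{(j)}\sim\mathcal N(0,\Gamma_j)$ by Lemma~\ref{lem.riccati}, and at step $k$ output $\sum_j\sqrt{cw_j}\,z_k^{(j)}$. The resulting sequence has law $\mathcal N(0,\hat\Sigma)$. The sampler stores $R$ states of size $s$, and reads the coefficients $l_k$ and $G_k$ of each recursion.
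\end{proof}

\section{An auxiliary lemma}

The following comparison between relative entropy and Hellinger distance is standard \citep{birge1998}. We prove the unnormalized form that we use.

\begin{lemma}\label{lem.scalar}
Let $\Lambda\ge1$, and suppose that $v_i^*/v_i\le\Lambda$ for all $i$. Then
\[
\sum_i\big(\sqrt{v_i}-\sqrt{v_i^*}\big)^2\le\cK(v)\le(2+\log\Lambda)\sum_i\big(\sqrt{v_i}-\sqrt{v_i^*}\big)^2.
\]
\end{lemma}

\begin{proof}
Put $u:=\sqrt{v_i^*/v_i}$ and divide the $i$th terms by $v_i$. We must compare $\psi(u):=2u^2\log u-u^2+1$ with $(u-1)^2$. The lower bound follows from $u\log u\ge u-1$.

The function $2(u-1)^2-\psi(u)$ vanishes at $u=1$ and has derivative $4(u-1-u\log u)\le0$. Hence $\psi(u)\le2(u-1)^2$ for $u\le1$. For $u\ge1$, consider
\[
(2+2\log u)(u-1)^2-\psi(u)=(u-1)(3u-1)-2(2u-1)\log u.
\]
This function and its derivative vanish at $u=1$, and its second derivative is $6-4/u-2/u^2\ge0$. It is therefore nonnegative. Since $2\log u\le\log\Lambda$, the upper bound follows.
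\end{proof}

\end{document}
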